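# PURE INDEX POLICIES IN THE DYNAMIC ALLOCATION PROBLEM FOR MULTIDIMENSIONAL DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

Effort is to be divided among finitely many independent projects. Each is a diffusion of arbitrary dimension, with locally Lipschitz coefficients of linear growth and a bounded Borel reward. Suppose each project is elliptic, or has smooth bracket-generating noise fields and a Stratonovich drift that is a smooth combination of them. We show that an index rule which engages one project at a time, as a function of the current state, has an optimal weak solution. We also determine exactly when the optimal law is unique. For degenerate projects with continuous rewards we characterize when time sharing can be avoided, and give a hypoelliptic example where it cannot. In Karatzas's scalar model with $C^2$ diffusion coefficients, an optimal policy adapted to the driving noise exists for two projects and not for more.

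*AMS subject classifications.* Primary 93E20, 60G40; secondary 60J60, 60H10.

*Key words and phrases.* Dynamic allocation, Gittins index, pure policy, martingale problem, time reversal, strong solution.

**1. Introduction.** Suppose that $d$ projects compete for the attention of one operator. The state of project $j$ moves as a diffusion in $\mathbb R^{n_j}$ while the project is worked on, and stays put otherwise. Work earns a reward that depends on this state, and the operator wants to maximize the expected discounted total. A policy is *pure* if, at almost every instant, all the effort goes to a single project.

In discrete time, Gittins and Jones [6] showed that it is optimal to engage a project of largest index; see also Whittle [22] and Weber [21]. Karatzas [9] treated scalar diffusions with smooth increasing rewards. He computed the index, proved that the pure "play-the-leader" rule has a weak solution and is optimal, and showed that the solution is unique in law when $d=2$.

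Mandelbaum [12] observed that in continuous time one must in general allow effort to be shared. He recast the problem in terms of multiparameter time changes, and constructed the optimal time change for any number of scalar diffusions. Certain unimodal rewards were treated in [13]. The index theorem was then proved for very general projects by El Karoui and Karatzas [3], [4] and by Kaspi and Mandelbaum [10], and Bank and Küchler [2] characterized all optimal strategies. These general theorems produce a time-sharing strategy, described through the running minima of the indices. They do not say that it is pure, or that it is a function of the current state. As far as we know, these two conclusions of [9] have not been obtained for general diffusion projects of dimension greater than one.

Our main result, Theorem 6.1, obtains them in every dimension, for every $d$ and all bounded Borel rewards, provided each project satisfies one of the nondegeneracy conditions (E), (H) of Section 2. Nothing is assumed about the indices. The theorem also gives a necessary and sufficient condition for uniqueness of the optimal law. Two facts drive the proof. The index of such a project spends no time setting new minima (Theorem 4.1), and a project cannot pass through a stopping region without spending time in every larger one (Lemma 3.1).

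Section 7 shows that nondegeneracy cannot be weakened to hypoellipticity. Section 8 asks whether the optimal policy can be computed from the driving noise. In the model of [9] it cannot when $d\ge3$, and it can when $d=2$ and the diffusion coefficients are $C^2$. The closest earlier results are those of Prokaj [15] and of Hajri and Raimond [7], who found this dichotomy for Walsh's Brownian motion by means of Tsirelson's theorem [20].

**2. The allocation problem.** For $1\le j\le d$, let $\mu_j$ and $\sigma_j$ be a vector and a (possibly rectangular) matrix function on $\mathbb R^{n_j}$, locally Lipschitz and of linear growth. The *free motion* of project $j$ solves
$$dY_j=\mu_j(Y_j)\,ds+\sigma_j(Y_j)\,dW_j,\qquad Y_j(0)=x_j,$$
and $L_j$ denotes its generator. We single out two types of project.

**(E)** The matrix $\sigma_j\sigma_j^{\mathsf T}$ is positive definite at every point.

**(H)** The columns $V_i$ of $\sigma_j$ are $C^\infty$ vector fields which, with their iterated Lie brackets, span $\mathbb R^{n_j}$ at every point, and $L_j=\frac12\sum_iV_i^2+\sum_ic_iV_i$ with $c_i\in C^\infty$.

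The discount rate is $\alpha>0$. The rewards $h_j$ are Borel functions with $\alpha k\le h_j\le\alpha K$. *Throughout, each project is of type* (E) *or* (H), *or has a continuous reward.*

A *policy* consists of a filtered probability space satisfying the usual conditions, an $\{\mathscr F_t\}$-Brownian motion $B=(B_1,\dots,B_d)$, and progressively measurable processes $u_j\ge0$ with $\sum_ju_j=1$. Its state process $X=(X_1,\dots,X_d)$ and its reward are given by
$$dX_j=u_j\,\mu_j(X_j)\,dt+\sqrt{u_j}\,\sigma_j(X_j)\,dB_j,\qquad X_j(0)=x_j,\tag{2.1}$$
$$J=E\int_0^\infty e^{-\alpha t}\sum_ju_j(t)\,h_j(X_j(t))\,dt.\tag{2.2}$$
The policy is *pure* if $u_j\in\{0,1\}$ almost everywhere. It is *optimal* if it maximizes $J$ over all policies, pure or not. We write $T_j(t)=\int_0^tu_j(r)\,dr$.

REMARK. By the theorems of Dambis–Dubins–Schwarz and Knight ([17], Section V.1), an extension of the probability space carries independent Brownian motions $W_j$ with $\int_0^t\sqrt{u_j}\,dB_j=W_j(T_j(t))$. Hence, under any policy,
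$$X_j(t)=Y_j(T_j(t)),\qquad Y_1,\dots,Y_d\ \text{ independent free motions}.\tag{2.3}$$
Moreover, $W_j$ is a Brownian motion in a filtration $\{\mathscr G^j_s\}$ for which each $T_j(t)$ is a stopping time and $\mathscr F_t\subset\mathscr G^j_{T_j(t)}$. □

By the *scalar model* we mean the hypotheses of [9]. The projects and their noises are one-dimensional; $\mu_j$ and $\sigma_j$ have bounded continuous derivatives, with $\sigma_j>0$ and $\sup\mu_j'<\alpha$. Each $h_j$ increases strictly from $\alpha k$ to $\alpha K$, has two bounded continuous derivatives, and satisfies $h_j'(\pm\infty)=0$. We use one fact about this model: each index is a $C^2$ map of $\mathbb R$ onto $(k,K)$ with positive derivative ([9], Lemma 3.1 and formula (3.19)).

Sections 3 and 4 study a single project. Section 5 describes the optimal policies, and Section 6 constructs the pure feedback rule. The last two sections treat degenerate projects and strong solutions.

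**3. The stopping problem for one project.** We fix a project and drop its subscript. The function $p(x)=E_x\int_0^\infty e^{-\alpha s}h(Y_s)\,ds$ is bounded and continuous. For continuous $h$, this holds because $Y$ depends continuously on $x$, locally uniformly in time and in probability. For types (E) and (H), it holds because the semigroup is strong Feller ([19], Chapter 10; [8]).

For $m\in\mathbb R$, let
$$v(x,m)=\sup_\tau E_x\int_0^\tau e^{-\alpha s}\big(h(Y_s)-\alpha m\big)\,ds,\tag{3.1}$$
where $\tau$ ranges over stopping times with values in $[0,\infty]$. As a function of $m$, this is nonnegative, nonincreasing and convex. It vanishes for $m\ge K$ and equals $p(x)-m$ for $m\le k$; in particular it is positive for $m<k$. The expression
$$v(x,m)=p(x)-m+\sup_\tau E_x\big[e^{-\alpha\tau}(m-p(Y_\tau))\big]$$
shows that $v$ is continuous in $x$. The sets
$$S_m=\{x:\ v(x,m)=0\}$$
are therefore closed, and they increase with $m$.

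In a discounted stopping problem with bounded continuous gain and continuous value, the first entry into the set where the two agree is optimal ([14], Chapter I). Thus $\tau(m)=\inf\{s\ge0:Y_s\in S_m\}$ attains (3.1). By the Markov property, the process
$$Z_s=e^{-\alpha s}v(Y_s,m)+\int_0^se^{-\alpha r}\big(h(Y_r)-\alpha m\big)\,dr$$
is a martingale up to time $\tau(m)$.

A stochastic equation does not see Lebesgue-null sets of times. The next lemma ensures that it nevertheless detects entry into a stopping region, however irregular the region may be.

LEMMA 3.1. *Let $l<m$ and $x\in S_l$. Then, $P_x$-almost surely, $Y$ spends positive time in $S_m$ during every interval $[0,\varepsilon]$.*

PROOF. Let $\rho=1\wedge\inf\{s:\int_0^s1_{S_m}(Y_r)\,dr>0\}$, and suppose that $P_x(\rho>0)>0$. The set $F=\{s\le\rho:Y_s\in S_m\}$ is compact and Lebesgue-null.

Fix $\delta>0$. Put $\rho_0=0$, and let $\rho_{i+1}$ be the first entry into $S_m$ at or after $\rho_i+\delta$. On each interval $[\rho_i+\delta,\rho_{i+1}]$ the process $Z$ is a martingale. On $[\rho_i,\rho_i+\delta]$ we have $Z_s-Z_{\rho_i}\ge-C(s-\rho_i)$, because $v\ge0$ and $v(Y_{\rho_i},m)=0$. At most $1+1/\delta$ of the $\rho_i$ precede $\rho$, and those that do lie in $F$. Since $Z_0=0$, optional sampling gives
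$$E_xZ_\rho\ge-C\,E_x\operatorname{Leb}\{s:\operatorname{dist}(s,F)\le\delta\}.$$
Letting $\delta\downarrow0$, we get $E_xZ_\rho\ge0$.

Let $\tau$ be the first entry into $S_m$ at or after $\rho$. Then $E_x\int_0^\tau e^{-\alpha s}(h(Y_s)-\alpha m)\,ds=E_xZ_\rho\ge0$. Since $P_x(\tau>0)>0$, replacing $m$ by $l$ in this integral makes it strictly positive. Hence $v(x,l)>0$, a contradiction. □

**4. The Gittins index and its running minimum.** The index and its running minimum are
$$M(x)=\min\{m:x\in S_m\}\in[k,K],\qquad \underline M(s)=\min_{r\le s}M(Y_r).$$
Since $\{M\le m\}=S_m$, the index is lower semicontinuous. The minimum defining $\underline M$ is therefore attained, and $\tau(m)>s$ if and only if $\underline M(s)>m$.

The function $\tau(\cdot)$ is nonincreasing and right-continuous. With $\lambda(m)=\operatorname{Leb}\{s:\underline M(s)=m\}$, we have
$$\tau(m-)=\inf\{s:M(Y_s)<m\}=\tau(m)+\lambda(m).$$
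Lower semicontinuity also gives
$$M(Y_s)=\underline M(s)\le m\qquad\text{if $s$ is finite and equals $\tau(m)$ or $\tau(m-)$}.\tag{4.1}$$

The following representation is due to El Karoui and Karatzas [3].

LEMMA 4.1. *Let $s$ be a finite stopping time of a filtration $\{\mathscr G_r\}$ in which $W$ is a Brownian motion. Then*
$$E\Big[\int_s^\infty e^{-\alpha r}\big(h(Y_r)-\alpha\underline M(r)\big)\,dr\ \Big|\ \mathscr G_s\Big]=e^{-\alpha s}\,v(Y_s,\underline M(s)).\tag{4.2}$$

PROOF. By the optimality of $\tau(m)$, the number $E_xe^{-\alpha\tau(m)}-1$ is a subgradient of $v(x,\cdot)$ at $m$. Hence
$$v(x,m)=\int_m^\infty\big(1-E_xe^{-\alpha\tau(l)}\big)\,dl=E_x\int_0^\infty\alpha e^{-\alpha r}(\underline M(r)-m)^+\,dr.$$
Taking $m=k$ gives $p(x)=E_x\int_0^\infty\alpha e^{-\alpha r}\underline M(r)\,dr$. It follows that
$$v(x,m)=p(x)-E_x\int_0^\infty\alpha e^{-\alpha r}\big(m\wedge\underline M(r)\big)\,dr.$$
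Now apply the strong Markov property at $s$, with $m=\underline M(s)$. □

Consider the set of *record times*
$$\mathscr R=\{s>0:\ M(Y_s)<M(Y_r)\text{ for all }r<s\}.$$
Let $\nu$ be the image under $\underline M$ of Lebesgue measure on $\mathscr R$. It has no atoms, because $\underline M$ is injective on $\mathscr R$. Every positive time outside $\mathscr R$ lies in a nondegenerate interval of constancy of $\underline M$. Therefore
$$\tau(m)=\nu((m,\infty))+\sum_{l>m}\lambda(l).\tag{4.3}$$

THEOREM 4.1. *For a project of type* (E) *or* (H), *with any bounded Borel reward and any starting point, $\mathscr R$ is almost surely Lebesgue-null. Equivalently, $\nu=0$.*

PROOF. We use time reversal, as in the duality lemma of fluctuation theory. The only property of $M$ needed is lower semicontinuity, which makes the events below measurable.

First let $Y$ be any conservative diffusion with a symmetric transition density, the function $M$ being kept fixed. Fix $\varepsilon>0$, and put
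$$f(x)=P_x\big[M(Y_r)>M(x)\text{ for }0<r\le\varepsilon\big],\qquad \mathbf Q=\int P_x\,dx.$$
Let $s\ge\varepsilon$. Under $\mathbf Q$, the distribution of $Y_s$ is Lebesgue measure. Given $Y_s=x$, the paths $(Y_{s+r})_{r\le\varepsilon}$ and $(Y_{s-r})_{r\le\varepsilon}$ are independent, each with law $P_x$. Hence
$$\mathbf Q\big[M(Y_r)>M(Y_s)\text{ for }0<|r-s|\le\varepsilon\big]=\int f(x)^2\,dx.$$
Any real function has at most countably many strict local minima. Integrating over $s$, we conclude that $f=0$ almost everywhere.

Consequently, the one-sided event
$$A_s=\{M(Y_r)>M(Y_s)\text{ for }s-\varepsilon\le r<s\}$$
satisfies $\mathbf Q(A_\varepsilon)=\int f=0$. Thus $P_y(A_\varepsilon)=0$ for almost every $y$. For $s>\varepsilon$ the variable $Y_{s-\varepsilon}$ has a density, so $P_x(A_s)=0$ for *every* $x$. Since $\{s\in\mathscr R\}\subset A_s$ and $\varepsilon$ is arbitrary, $P_x(s\in\mathscr R)=0$ for all $s>0$.

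Now return to the given project, and fix a ball containing $x$. We compare $Y$ in this ball with a symmetric diffusion.

In case (E), extend $\sigma\sigma^{\mathsf T}$ from the ball to a bounded, Lipschitz, uniformly elliptic matrix $a$. The diffusion generated by $\frac12\operatorname{div}(a\nabla)$ has a symmetric transition density [1], [18].

In case (H), cut the fields $V_i$ off outside a larger ball. Adjoin smooth multiples of the coordinate fields that vanish on the original ball, so that the bracket condition holds everywhere and all the fields are bounded with bounded derivatives. Summing over the enlarged family, the operator
$$-\tfrac12\sum V_i^*V_i=\tfrac12\sum V_i^2+\tfrac12\sum(\operatorname{div}V_i)V_i$$
generates a diffusion with a symmetric transition density, by Hörmander's theorem [8].

In both cases the new generator differs from $L$, inside the ball, by a drift of the form $\sigma b$ with $b$ bounded. By Girsanov's theorem, the two laws stopped on leaving the ball are equivalent on bounded time intervals. So the event that $s\in\mathscr R$ and $Y$ has not left the ball by time $s$ is $P_x$-null. Let the ball increase to the whole space, and apply Fubini's theorem. □

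We need one more notion, for breaking ties. Call $x$ *persistent* if, $P_x$-almost surely, $M(Y_s)\ge M(x)$ for all sufficiently small $s$. The set $G$ of persistent points is Borel. By Blumenthal's zero–one law, if $x\notin G$ then almost surely $M(Y_s)<M(x)$ for some arbitrarily small $s$. In the scalar model $G$ is empty.

**5. Whittle's formula and the optimal policies.** We restore the subscripts. Given a policy, represented as in (2.3), put
$$N_j(t)=\underline M_j(T_j(t))=\min_{r\le t}M_j(X_j(r)),\qquad\Theta(m)=\sum_j\tau_j(m).$$
Whittle's expression for the value is
$$\Phi=K-\int_k^K\prod_jE\,e^{-\alpha\tau_j(m)}\,dm.\tag{5.1}$$

Consider the following two properties of a path.

**(A)** For all $m,t,i,j$: if $T_i(t)<\tau_i(m)$, then $T_j(t)\le\tau_j(m)$.

**(B)** For all $j$ and almost all $t$: if $M_j(X_j(t))>N_j(t)$, then $u_j(t)=1$.

Both depend only on the path of $(X,T)$, and not on the unused parts of the $Y_j$. Since the $T_j$ are continuous and sum to $t$, property (A) is equivalent to
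$$T_j(t)\le\tau_j(m)\quad\text{for all $j$, all $m$ and all }t<\Theta(m).\tag{5.2}$$
It implies that $T_j(\Theta(m))=\tau_j(m)$ whenever $\Theta(m)<\infty$.

The next result is known in the multiparameter formulation [2]–[4]. We include a proof for the policies of Section 2.

THEOREM 5.1. *Every policy has $J\le\Phi$. Equality holds if and only if* (A) *and* (B) *hold almost surely.*

PROOF. Fix $j$, and let
$$\Lambda(s)=\int_s^\infty e^{-\alpha r}\big(h_j(Y_j(r))-\alpha\underline M_j(r)\big)\,dr.$$
The function $t\mapsto e^{-\alpha(t-T_j(t))}\Lambda(T_j(t))$ is absolutely continuous and is $O(e^{-\alpha t})$. Integrating its derivative gives
$$\int_0^\infty e^{-\alpha t}u_j\big(h_j(X_j)-\alpha N_j\big)\,dt=\Lambda(0)-\alpha\int_0^\infty(1-u_j)\,e^{-\alpha(t-T_j)}\Lambda(T_j)\,dt.$$
By Lemma 4.1, $E\Lambda(0)=v_j(x_j,M_j(x_j))=0$. Apply the same lemma at $s=T_j(t)$, recall that $\mathscr F_t\subset\mathscr G^j_{T_j(t)}$, and sum over $j$. We obtain
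$$J=E\int_0^\infty\alpha e^{-\alpha t}\sum_ju_jN_j\,dt-E\int_0^\infty\alpha e^{-\alpha t}\sum_j(1-u_j)\,v_j(X_j,N_j)\,dt.\tag{5.3}$$
The last expectation is nonnegative, and it vanishes exactly when (B) holds.

For the first expectation, put $w_m(t)=\sum_ju_j(t)1_{\{T_j(t)<\tau_j(m)\}}$. Then
$$\sum_ju_jN_j=k+\int_k^Kw_m\,dm,\qquad 0\le w_m\le1,\qquad\int_0^\infty w_m\,dt\le\Theta(m).$$
Hence
$$\int_0^\infty\alpha e^{-\alpha t}w_m(t)\,dt\le1-e^{-\alpha\Theta(m)}.\tag{5.4}$$
Equality holds exactly when $w_m=1$ almost everywhere on $[0,\Theta(m))$, that is, when (5.2) holds for this $m$. By right-continuity, (5.2) for almost every $m$ implies (5.2) for all $m$. Integrate (5.4) over $m$ and use the independence of the $Y_j$. □

**6. Construction of the pure optimal process.** Give project $j$ in state $x_j$ the rank
$$\kappa_j(x_j)=\big(M_j(x_j),\,1_{G_j}(x_j)\big),$$
and order ranks lexicographically. Partition the state space into the Borel sets
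$$Q_j=\{\kappa_j>\kappa_i\text{ for all }i<j,\ \text{ and }\ \kappa_j\ge\kappa_i\text{ for all }i>j\}.$$
Thus we play the leader, and break ties first in favor of persistent states and then by label. The corresponding equation is
$$dX_j=1_{Q_j}(X)\,\big[\mu_j(X_j)\,dt+\sigma_j(X_j)\,dB_j\big],\qquad X_j(0)=x_j,\quad1\le j\le d.\tag{6.1}$$
Its weak solutions are the solutions of the martingale problem for $\sum_j1_{Q_j}L_j$. In the scalar model it is equation (6.1) of [9].

Call a number $m$ a *shared level*, for the given initial state, if for some $i\ne j$
$$P\big[\Theta(m)<\infty,\ \lambda_i(m)>0,\ \lambda_j(m)>0\big]>0.\tag{6.2}$$

THEOREM 6.1. *Let every project be of type* (E) *or* (H). *The number of projects, their dimensions, the bounded Borel rewards and the initial state are arbitrary.*

(i) *Equation* (6.1) *has a weak solution with $J=\Phi$. This pure feedback policy is optimal among all policies.*

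(ii) *If there is no shared level, the solution of* (6.1) *is unique in law, and every optimal policy satisfies $u_j=1_{Q_j}(X)$ almost everywhere.*

(iii) *If there is a shared level, there are two pure optimal policies whose state processes have different laws.*

We begin with the index-priority time change of [10], [12]. Take independent free motions $Y_j$, and put $N(t)=\inf\{m:\Theta(m)\le t\}$. Then $\Theta(N(t))\le t\le\Theta(N(t)-)$. With $m=N(t)$, define
$$T_j^*(t)=\tau_j(m)+\min\Big\{\lambda_j(m),\ \Big(t-\Theta(m)-\sum_{i<j}\lambda_i(m)\Big)^+\Big\},\qquad X_j^*=Y_j\circ T_j^*.\tag{6.3}$$
In words, the interval $[\Theta(m),\Theta(m-))$ is cut into consecutive *blocks* of lengths $\lambda_1(m),\dots,\lambda_d(m)$, and project $j$ runs alone during block $(j,m)$. Finally, let
$$I=\{m:\Theta(m)<\infty\},\qquad\mathscr C=\{t:\lambda_j(N(t))=0\text{ for all }j\}.$$
Note that $\Theta(N(t))=t$ for $t\in\mathscr C$.

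LEMMA 6.1. *The following hold under the standing assumptions of Section* 2.

(a) *The pair $(X^*,T^*)$ arises from a policy with $J=\Phi$.*

(b) *If $T$ satisfies* (A), *then*
$$\tau_j(N(t))\le T_j(t)\le\tau_j(N(t)-)\qquad\text{for all $j$ and }t,\tag{6.4}$$
*and the image under $N$ of the measure $1_{\mathscr C}\,dT_j$ is $1_I\,\nu_j$.*

PROOF. (a) Fix an integer $q\ge1$, and go through the levels $m=K-i/q$, $i=1,2,\dots$. At each level, run project 1 until its clock reads $\tau_1(m)$, then project 2 until its clock reads $\tau_2(m)$, and so on. Call this the *grid policy*, and denote it by $(X^q,T^q)$. It switches a bounded number of times, since $\tau_j(m)=\infty$ for $m<k$. By the strong Markov property, for $f\in C_c^\infty$ the process
$$f(X^q(t))-\sum_j\int_0^tL_jf(X^q)\,dT^q_j\tag{6.5}$$
is a martingale in the filtration of $(X^q,T^q)$.

Let $m''<N(t)\le m'$ be adjacent grid points. Then $T^q_j(t)$ is given by (6.3), with each $\tau_i(m)$ replaced by $\tau_i(m')$ and each $\lambda_i(m)$ by $\tau_i(m'')-\tau_i(m')$. As $q\to\infty$, these quantities converge to $\tau_i(N(t))$ and $\lambda_i(N(t))$. Since the clocks are 1-Lipschitz, $(X^q,T^q)\to(X^*,T^*)$ locally uniformly.

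By bounded convergence, (6.5) with $(X^*,T^*)$ in place of $(X^q,T^q)$ is a martingale in the filtration of $(X^*,T^*)$. The representation theorem for continuous local martingales ([17], Section V.3) now gives (2.1) on an extension, with $u^*_j=dT^*_j/dt$.

By construction $T^*$ satisfies (6.4). If $T_i^*(t)<\tau_i(m)$, then $m<N(t)$, so $T_j^*(t)\le\tau_j(N(t)-)\le\tau_j(m)$. This is (A). If $M_j(X^*_j(t))>N_j(t)$, then by (4.1) both inequalities in (6.4) are strict. So $t$ is interior to a block of project $j$, and (B) holds. Theorem 5.1 gives $J=\Phi$.

(b) Since $t\ge\Theta(N(t))$, we have $T_j(t)\ge T_j(\Theta(N(t)))=\tau_j(N(t))$. For $m<N(t)$ we have $t<\Theta(m)$, so $T_j(t)\le\tau_j(m)$ by (5.2). This proves (6.4).

Next, $\{N>m\}=[0,\Theta(m))$. So for $m\in I$, the image of $dT_j$ under $N$ gives mass $\tau_j(m)$ to $(m,\infty)$. The function $N$ takes its values in $I$, and if $I$ has a least element then some $\lambda_i$ is infinite there. Compare with (4.3), and remove the countably many levels at which some $\lambda_i$ is positive. What remains is $1_I\nu_j$. □

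PROOF OF EXISTENCE. We show that $u_j^*=1_{Q_j}(X^*)$ almost everywhere, which proves (i). By Theorem 4.1 and Lemma 6.1(b), the set $\mathscr C$ is null for $\sum_jdT^*_j=dt$. So almost every $t$ is interior to some block $(j,m)$. We compare the ranks at such a time.

*Project $j$ has rank at least $(m,1)$.* Its index is at least $m$ throughout the block. For fixed $s$, the Markov property shows that, almost surely on $\{Y_j(s)\notin G_j\}$, the index falls below $M_j(Y_j(s))$ immediately after $s$. By Fubini's theorem this holds almost surely for almost every $s$. Hence, at almost every time of the block, either the index exceeds $m$ or the state is persistent.

*A project $i>j$ has rank at most $(m,1)$.* Its clock reads $\tau_i(m)$, so its index is at most $m$.

*A project $i<j$ has rank at most $(m,0)$.* Its clock reads $\tau_i(m-)=\inf\{s:M_i(Y_i(s))<m\}$, so its index is at most $m$ by (4.1). For deterministic $m$, the strong Markov property shows that $Y_i(\tau_i(m-))$ is almost surely not a persistent point of index $m$. The levels of the blocks of project $j$ are among the variables $\underline M_j(s)$, $s$ rational, which are independent of $Y_i$. So the conclusion holds almost surely at all these levels.

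Thus $X^*(t)\in Q_j$ for almost every $t$ in the blocks of project $j$. □

PROOF OF UNIQUENESS. Let $X$ be any solution of (6.1), represented as in (2.3). We first check (A). By Lemma 3.1 and the strong Markov property, the following holds almost surely for all rationals $l<l'$ with $\tau_j(l)<\infty$: the path $Y_j$ spends positive time in $\{M_j\le l'\}$ during every interval $[\tau_j(l),\tau_j(l)+\varepsilon]$.

Suppose that $T_i(t)<\tau_i(m)$ and $T_j(t)>\tau_j(m)$. Then $N_i(t)>m$, and we may choose rationals $m<l<l'<N_i(t)$. Since $T_j(t)>\tau_j(l)$, project $j$ has been engaged for a positive amount of time before $t$ with index at most $l'$. But the index of project $i$ exceeds $l'$ throughout $[0,t]$. This contradicts the definition of $Q_j$, so (A) holds.

Now assume that there is no shared level. The set $C_j=\{m:P(\lambda_j(m)>0)>0\}$ is countable, since each of its points is an atom of the law of some $\underline M_j(s)$ with $s$ rational. For $i\neq j$, conditioning on $Y_i$ shows that almost surely every level at which both $\lambda_i$ and $\lambda_j$ are positive belongs to $C_j$. Since (6.2) fails at each point of $C_j$, almost surely at most one $\lambda_j(m)$ is positive at each $m\in I$.

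Then (6.4) and $\sum_jT_j(t)=t$ determine $T(t)$, so $T=T^*$. Hence $X$ is a fixed measurable function of the independent free motions, and its law is unique. Any optimal policy also satisfies (A), by Theorem 5.1. It therefore has $T=T^*$ as well, and so $u_j=1_{Q_j}(X)$ almost everywhere. This proves (ii).

Finally, suppose that (6.2) holds. Apply (i) twice, labelling first project $i$ and then project $j$ as number 1. In either case $\Theta(m)$ is the first time at which all the running minima are at most $m$. Up to a null set, the event in (6.2) says that this time is finite and that $X_i,X_j$ are then at persistent points of index $m$. So it is the same event on the path space of $X$ for both labellings. On it, immediately after $\Theta(m)$, only $X_i$ moves under the first labelling and only $X_j$ moves under the second. The two laws differ, which proves (iii). □

REMARK. Shared levels are exceptional. Adding a constant $\alpha c_j$ to $h_j$ translates the countable set $C_j$ by $c_j$. So, for a given initial state, (ii) applies for all $(c_1,\dots,c_d)$ outside a countable union of hyperplanes.

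A shared level also requires two projects to have persistent points of equal index, so the scalar model has none. Thus Theorem 6.1 of [9] holds with uniqueness for every $d$. This special case is closely related to the pathwise construction in [12].

**7. Degenerate projects.** We now drop (E) and (H), keeping the standing assumptions of Section 2.

THEOREM 7.1. *A pure optimal policy exists if and only if, almost surely, the measures $1_I\nu_1,\dots,1_I\nu_d$ are pairwise mutually singular. In particular, one exists if all projects but one are of type* (E) *or* (H) *and the remaining project has a continuous reward.*

PROOF. Take any optimal policy. By Lemma 6.1(b), $N$ carries $1_{\mathscr C}u_j\,dt$ to $1_I\nu_j$. Since $\Theta\circ N$ is the identity on $\mathscr C$, the map $\Theta$ carries the second measure back to the first. Hence the measures $1_I\nu_j$ are pairwise singular exactly when $u_iu_j=0$ almost everywhere on $\mathscr C$ for all $i\ne j$.

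This proves necessity. For sufficiency, apply the equivalence to $u^*$, which is pure outside $\mathscr C$ by construction. The last assertion follows from Theorem 4.1. □

Deterministic projects with decreasing rewards are the classical case in which effort must be shared [12]. Noise that acts on the reward only through the drift need not change this.

THEOREM 7.2. *Consider two identical projects with a bounded reward $h\in C^2$. Suppose that $\sigma^{\mathsf T}\nabla h=0$ and $Lh<0$ near a point $z$. Then, for all sufficiently large $\alpha$, no optimal policy from $(z,z)$ is pure.*

PROOF. Choose $r,c>0$ so that $\sigma^{\mathsf T}\nabla h=0$ and $Lh\le-c$ within distance $2r$ of $z$. We claim that, for large $\alpha$,
$$M(y)=h(y)/\alpha\qquad\text{whenever }|y-z|\le r.\tag{7.1}$$
The inequality $\ge$ follows from the continuity of $h$.

For the converse, start $Y$ at $y$, and let $\rho$ be its exit time from the ball of radius $r$ about $y$. By Itô's formula, $h(Y_s)-h(y)\le-cs$ for $s\le\rho$. Given a stopping time $\tau$, let $\zeta=\tau\wedge\rho\wedge\xi$, where $\xi$ is an independent exponential variable of rate $\alpha$. Then
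$$E_y\int_0^\tau e^{-\alpha s}\big(h(Y_s)-h(y)\big)\,ds\le-\frac c2\,E\zeta^2+\frac{2\|h\|_\infty}{\alpha}\,P(\zeta=\rho).$$
On $\{\zeta=\rho\}$, either the drift part or the martingale part of $Y_\zeta-y$ has size at least $r/2$. The second moment of the former and the fourth moment of the latter are at most $CE\zeta^2$. Hence $P(\zeta=\rho)\le C'E\zeta^2$, with $C'$ independent of $\alpha$, $\tau$ and $y$. For large $\alpha$ the right side above is nonpositive, and (7.1) follows.

Thus, for a positive time, each $\underline M_j(s)=h(Y_j(s))/\alpha$ is continuously differentiable with negative derivative. Both $\nu_1$ and $\nu_2$ then have positive densities on some interval $(M(z)-\varepsilon,M(z))\subset I$. Apply Theorem 7.1. □

An example is Kolmogorov's diffusion $dY^1=dW$, $dY^2=Y^1ds$, with $h(y)=-\arctan y^2$ (the superscript denoting the coordinate) and $z=(1,0)$. It satisfies Hörmander's condition when brackets with the drift are admitted, and it has a smooth, strictly positive transition density. So Theorem 6.1(i) fails for general hypoelliptic projects.

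**8. Strong solutions.** The grid policy of Lemma 6.1 switches at finitely many hitting times, so it can be realized in the filtration of any given driving Brownian motion $B$. It satisfies (B), and it gives equality in (5.4) at the grid levels. Since $w_m$ is monotone in $m$, its reward is at least $\Phi-1/q$. Hence $\Phi$ is also the supremum of $J$ over policies adapted to $B$. We ask whether this supremum is attained.

We shall use the following consequence of (6.4). Suppose the indices are continuous and $m\le\min_jM_j(x_j)$. Under any optimal policy,
$$N_1(t)=\dots=N_d(t)=N(t)\qquad\text{for }t\ge\Theta(m).\tag{8.1}$$
On this time interval $N$ is therefore continuous, and $dN$ is carried by the times at which all the indices equal $N$. By (B) and continuity, at most one index exceeds $N$ at any such time $t\ge\Theta(m)$.

THEOREM 8.1. *Let $d\ge3$, and let all projects be of type* (E) *with continuous indices. Suppose there is a level $m<\min_jM_j(x_j)$ such that each set $\{M_j=m\}$ is nonempty and has a neighborhood in which $M_j$ is $C^2$ with nonvanishing gradient. Then no policy whose filtration is generated by a Brownian motion, of finite or countably infinite dimension, is optimal.*

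PROOF. We adapt Tsirelson's coupling argument [20], in the form given by Émery and Yor [5]. Suppose that an optimal policy lives in the filtration of a Brownian motion $\beta$.

*Step 1: localization.* Each set $\{M_j<m\}$ is open and nonempty. So the stopping time $\theta=\Theta(m)$ is finite with positive probability, and at that time every index equals $m$. Choose $t_0$, and compact subsets of the stated neighborhoods, such that with positive probability $\theta<t_0$ and each $X_j(\theta)$ is interior to its compact set. Off this event, reset $\theta=t_0$. Let $\zeta$ be the first exit from the product of the compact sets after $\theta$, truncated at $t_0$.

On $[\theta,\zeta]$, put
$$U_j=M_j(X_j)-N,\qquad R=\sum_jU_j,\qquad\ell=m-N.$$
Extend these processes as constants outside $[\theta,\zeta]$, and set them to zero if $\theta=t_0$. On $[\theta,\zeta]$, Itô's formula gives
$$dU_j=dP_j+b_j\,dt+d\ell,\qquad c\,dt\le d\langle R\rangle\le C\,dt.$$
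Here the $P_j$ are continuous martingales and the $b_j$ are bounded; we take $dP_j$ and $b_j$ to vanish outside $[\theta,\zeta]$. At most one $U_j$ is positive at a time, and $d\ell$ is carried by $\{R=0\}$.

We have $P(\ell(t_0)>0)>0$. Otherwise, Girsanov's theorem would make $R$ a nonnegative local martingale starting at zero with nonzero quadratic variation.

*Step 2: a correlated copy.* Let $\beta'=\rho\beta+\sqrt{1-\rho^2}\,\beta''$, where $0<\rho<1$ and $\beta''$ is an independent copy of $\beta$. A prime denotes the same functional evaluated at $\beta'$. Any functional $F$ with values in a separable metric space satisfies $F'\to F$ in probability as $\rho\uparrow1$. This follows by approximation with continuous functions of finitely many coordinates.

Let $\mathscr J=[\theta\vee\theta',\zeta\wedge\zeta']$. We claim that
$$\int_{\mathscr J}1_{\{R=R'=0\}}\,(d\ell+d\ell')=0.\tag{8.2}$$
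This is a corner property of the kind proved in [16].

The martingale parts of $R$ and $R'$ are integrals against $\beta$ and $\beta'$, so their instantaneous correlation is at most $\rho$ in absolute value. The covariance matrix of $(R,R')$ is thus uniformly elliptic on $\mathscr J$. Apply Itô's formula to $r_\varepsilon=(R^2+R'^2+\varepsilon^2)^{1/2}$. The terms in $d\ell$ and $d\ell'$ vanish, the gradient is bounded, and the Hessian is nonnegative with one eigenvalue equal to $1/r_\varepsilon$. So $E\int_{\mathscr J}dt/r_\varepsilon$ is bounded as $\varepsilon\downarrow0$.

It follows that $S=R+R'$ satisfies $\int_{\mathscr J}dt/S<\infty$. The local time of $S$ at zero over $\mathscr J$ is therefore
$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{\mathscr J}1_{\{S<\varepsilon\}}\,d\langle S\rangle=0.$$
For a nonnegative semimartingale this local time equals $2\int_{\mathscr J}1_{\{S=0\}}\,dS$, which is $2d$ times the left side of (8.2). The claim follows.

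*Step 3: the copies separate.* Let $\delta=\sum_j|U_j-U'_j|$, and let $V$ be its finite variation part. On the open set of times $\{U_i'>U_i\}$ we have $d\ell'=0$, and $U_j'=0$ for $j\ne i$. On this set,
$$\delta=(U_i'-U_i)+\sum_{j\ne i}(U_j-U_j'),$$
so the coefficient of $d\ell$ in $dV$ is $d-2$. By (8.2), the union of these sets over $i$ carries $d\ell$ on $\mathscr J$. The same holds with the two copies exchanged. At the remaining times $d\ell$ and $d\ell'$ vanish, and the local times in Tanaka's formula contribute nonnegative terms. Hence
$$(d-2)\int_{\mathscr J}(d\ell+d\ell')\le\int_{\mathscr J}dV+\sum_j\int_0^{t_0}|b_j-b_j'|\,dt.\tag{8.3}$$

Let $\rho\uparrow1$. Then $\delta$ and the $P_j-P_j'$ tend to zero uniformly in probability. Hence so do the brackets $\langle P_j-P_j'\rangle$, the martingale part of $\delta$, and $V$. The last sum in (8.3) also tends to zero in probability. But $\theta'\to\theta$ and $\zeta'\to\zeta$ in probability, so $\int_{\mathscr J}d\ell\to\ell(t_0)$. Since $d\ge3$, this forces $\ell(t_0)=0$ almost surely, contrary to Step 1. □

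THEOREM 8.2. *In the scalar model with $d=2$ and $\sigma_1,\sigma_2\in C^2$, pathwise uniqueness holds for* (6.1). *The optimal policy is therefore adapted to $B$.*

PROOF. Let $X$ and $X'$ solve (6.1) with the same $B$ and the same initial state. Both are optimal, by Theorem 6.1. They agree until the indices first tie, and (8.1) applies to each from then on.

Suppose that they separate with positive probability. Condition on the event that the separation time is finite and the path up to that time lies in a suitable ball, and take this time as the origin. We stop all processes when either solution has moved a distance 1. The constants $C$ below depend only on the ball and the data.

Let $y_j=F_j(X_j)$, where $F_j$ is a primitive of $1/\sigma_j$. Then $dy_j=u_j(b_j(y_j)\,dt+dB_j)$, with $b_j$ locally Lipschitz. The function $g_j=F_j\circ M_j^{-1}$ is $C^2$, with derivative $\dot g_j>0$. Put $e_j=y_j-g_j(N)\ge0$, so that $e_1e_2=0$. Property (B) and the identity $\int1_{\{e_j=0\}}\,d\langle e_j\rangle=0$ give $u_j=1_{\{e_j>0\}}$ almost everywhere. Define the primed quantities in the same way, and set
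$$\Delta=y-y',\qquad\epsilon=u_1-u_1',\qquad A=\int_0^\cdot\epsilon^2\,dt,\qquad H(t)=t+2N(0)-N(t)-N'(t).$$
We also stop when $A$ or $H$ reaches a number $\eta\in(0,1)$, to be chosen below.

Introduce the slope of the chord of the switching curve,
$$\gamma=\int_0^1\dot g_1\big(aN+(1-a)N'\big)\,da\Big/\int_0^1\dot g_2\big(aN+(1-a)N'\big)\,da.$$
It satisfies $1/C\le\gamma\le C$ and $|d\gamma|\le C\,dH$, and $g_1(N)-g_1(N')=\gamma\,(g_2(N)-g_2(N'))$. Put $Z=e_1-\gamma e_2$ and $Z'=e_1'-\gamma e_2'$. Then
$$D:=Z-Z'=\Delta_1-\gamma\Delta_2.$$
For almost every $t$, we have $\epsilon\ne0$ exactly when $ZZ'<0$. The martingale parts of $\Delta_1$, $\Delta_2$ and $D$ are
$$\int\epsilon\,dB_1,\qquad-\int\epsilon\,dB_2,\qquad\int\epsilon\,(dB_1+\gamma\,dB_2).$$
The total variation of each of their finite variation parts is at most
$$\Gamma=C\Big(A+\int_0^\cdot|\Delta|\,dH\Big).$$

We show that $D$ has no local time at zero, by Le Gall's interpolation argument [11]. For $0\le a\le1$, the semimartingale $Z^a=aZ+(1-a)Z'$ has $d\langle Z^a\rangle\ge dt/C$. By Tanaka's formula, its expected local times are bounded uniformly in $a$ and in the level. Hence $E\int1_{\{|Z^a|<r\}}\,dt\le Cr$. When $ZZ'<0$,
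$$\frac1r\int_0^11_{\{|Z^a|<r\}}\,da\longrightarrow\frac2{|D|}\qquad\text{as }r\downarrow0.$$
Fatou's lemma gives $E\int dA/|D|<\infty$. Since $d\langle D\rangle\le C\,dA$, the occupation formula and the right-continuity of local time show that the local time of $D$ at zero vanishes.

By Tanaka's formula, the martingale part $P$ of $|D|$ now satisfies $P+\Gamma\ge0$ and $\langle P\rangle\ge A$. In the following estimates, $A$ and $\Gamma$ denote terminal values. Lenglart's inequality ([17], Section IV.4), applied to $P+\Gamma$, gives $E\sup|P|^{1/2}\le CE\,\Gamma^{1/2}$. The Burkholder–Davis–Gundy inequalities then give
$$EA^{1/4}+E\sup|\Delta|^{1/2}\le C\,E\,\Gamma^{1/2}.$$
On the other hand, since $A\le\eta$ and $H\le\eta$,
$$E\,\Gamma^{1/2}\le C\eta^{1/4}\big(EA^{1/4}+E\sup|\Delta|^{1/2}\big).$$
For small $\eta$, these two inequalities force $\Delta=0$ up to a strictly positive stopping time. This contradicts the choice of origin.

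Pathwise uniqueness follows. Together with Theorem 6.1(i) and the Yamada–Watanabe theorem ([17], Section IX.1), it shows that the solution is strong. □

In the scalar model, the hypotheses of Theorem 8.1 on the indices hold for every $m\in(k,\min_jM_j(x_j))$. We have therefore proved the following.

COROLLARY 8.1. *In the scalar model with $d\ge2$ and $\sigma_j\in C^2$, from any initial state, an optimal policy adapted to the driving Brownian motion exists if and only if $d=2$.*
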